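# No FPTAS for the Bayesian Thresholding Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bayesian thresholding bandit problem (BTBP), a policy spends $Q$ queries on $n$ Bernoulli arms with independent Beta priors and then guesses which means exceed $1/2$. Peng, Qin, Wei and Zhou gave approximation schemes whose runtime is exponential in $\mathrm{poly}(1/\epsilon)$, and asked whether this dependence can be reduced. We prove that for general Beta priors it cannot be made polynomial unless P = NP. For every constant $\kappa>0$, estimating the optimal expected accuracy within $n^{-1-\kappa}$ is NP-hard, even when $Q=n$ and all numbers are written in unary. The exponent is sharp, since a classical index argument achieves error $1/n$. Under the Exponential Time Hypothesis, a dependence of $\exp(\epsilon^{-\Omega(1)})$ is necessary. The proof uses the parity of a majority vote to store Boolean variables in the order of the queries, and rare answers to make these variables interact.

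## 1 Introduction

The thresholding bandit problem asks a learner with a fixed query budget to decide, for every arm, whether its mean is above a threshold [Locatelli et al., 2016, Tao et al., 2019]. Its Bayesian version was introduced by Chen et al. [2015] to model crowd labeling. An arm is a task, a query buys one worker's vote, and a Beta prior records what is known about the task beforehand. The objective is the expected fraction of correct labels.

Dynamic programming solves the BTBP, but its table is exponential in $n$. Peng et al. [2020] showed how to come within $\epsilon$ of the optimum in time $n^{O(\epsilon^{-3}\ln^4\epsilon^{-1})}$. For $Q\ge n$ and $Q=\Omega(\epsilon^{-4}\ln^3\epsilon^{-1})$, they improved this to $\exp(O(\epsilon^{-2}\ln^4\epsilon^{-1}))+O(Q)$. They define the problem for arbitrary Beta priors, give the proofs for uniform priors, and state that the proofs extend. They leave two questions: whether the dependence on $\epsilon$ can be reduced, and whether a neural network can approximate the dynamic programming table.

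To our knowledge, no computational hardness result was known for the BTBP, even for solving it exactly. The model gives a reduction little to work with. The arms are independent, all queries cost the same, all labels count equally, and each arm has only two parameters.

In this paper, we show that the BTBP is strongly NP-hard and has no fully polynomial-time approximation scheme (FPTAS). Our main Theorem 1 also locates the accuracy at which hardness begins. Coming within one expected mislabeled arm of the optimum is easy, while coming within $n^{-\kappa}$ of an arm is NP-hard. As a consequence, polynomial-size circuits cannot approximate the table to accuracy $n^{-2}$ unless NP ⊆ P/poly.

Our instances give different priors to different arms, use Beta parameters close to zero, and have $Q<1/\epsilon$. The result therefore concerns schemes for the general problem. It does not exclude faster schemes for the uniform prior or for $Q\ge\epsilon^{-4}$. Some variety in the priors is unavoidable: with one fixed prior there are only polynomially many unary inputs of each size, so NP-hardness would imply NP ⊆ P/poly.

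**Related Works on Bayesian Budget Allocation.** The closest hardness result is due to Madani et al. [2004]. They prove that budgeted selection of the *best* coin is NP-hard, by a reduction from Knapsack that uses unequal query costs and priors supported on $\{0,1\}$. They leave unit costs open, and Guha [2026] gives a recent account of that problem. For thresholding, Xie and Frazier [2013] find optimal policies when the hard budget is replaced by sampling costs or a geometric horizon. Hu and Frazier [2016] give Lagrangian bounds and an index heuristic, and Zhang and Frazier [2021] obtain a gap of $O(\sqrt n)$ labels in a batched version.

We borrow three ideas. Our source problem is a planar spin system with an external field, whose hardness goes back to Barahona [1982]. One lower bound uses the standard Lagrangian decoupling of arms [Guha and Munagala, 2013, Hu and Frazier, 2016]. The matching algorithmic bound is the prevailing-charge argument of Weber [1992] for the Gittins index.

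**Organisation.** Section 2 fixes the model. Section 3 states and proves the results, and Section 4 lists open questions. Appendix A contains the index argument.

## 2 Bayesian Thresholding Bandit Problem

Arm $i\in[n]$ has a hidden mean $\theta_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$, drawn independently of the other arms. A query to arm $i$ returns a fresh Bernoulli($\theta_i$) answer. A policy makes $Q$ adaptive queries and then guesses $\mathbf 1[\theta_i>1/2]$ for each $i$. The parameters are given as fractions, and all integers in the input are written in unary.

### 2.1 The Dynamic Programming Table

If an arm has posterior $\mathrm{Beta}(\alpha,\beta)$, it is optimal to guess 1 when $\alpha>\beta$ and 0 otherwise. The probability that this guess is wrong is the arm's *posterior error*. Before any query we call it the *prior error*.

The dynamic programming table assigns to each query history the best expected accuracy attainable from it. Some optimal policy is deterministic, makes exactly $Q$ queries, and guesses optimally. Lower bounds need only consider such policies. In upper bounds we may leave queries unused.

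### 2.2 Notations

Let $\mathsf{val}(f)$ be the expected accuracy of a policy $f$, and let $\mathrm{OPT}(Q)$ be its maximum. We usually count wrong guesses instead, writing
$$\mathsf{cost}(f)=n(1-\mathsf{val}(f)),\qquad \mathrm{ERR}=n(1-\mathrm{OPT}(Q)).$$
The *quiet order* of a deterministic policy is the sequence of arms that it queries when every answer is 1.

## 3 The Hardness of Approximating Thresholding Bandit

This section proves the following theorem.

**Theorem 1** *For every constant $\kappa>0$, it is NP-hard to estimate $\mathrm{OPT}(Q)$ within additive error $n^{-1-\kappa}$. This holds even if $Q=n$ and all $\alpha_i,\beta_i$ are fractions in $(0,1]$ with denominators polynomial in $n$.*

**Corollary 2**

1. *Unless P = NP, no deterministic algorithm running in time polynomial in the input size and $1/\epsilon$ estimates $\mathrm{OPT}(Q)$ within $\epsilon$, or executes a policy of value at least $\mathrm{OPT}(Q)-\epsilon$.*
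2. *Under the Exponential Time Hypothesis, there is a constant $c>0$ such that neither task can be done in time $2^{\epsilon^{-c}}$ times a polynomial in the input size.*
3. *Unless NP ⊆ BPP, there is no $\kappa>0$ for which a randomized polynomial-time policy has value at least $\mathrm{OPT}(Q)-n^{-1-\kappa}$ on all instances.*
4. *There is an explicit sequence of instances whose tables cannot be approximated entrywise within $n^{-2}$ by polynomial-size circuits, unless NP ⊆ P/poly.*

The next statement shows that $\kappa$ cannot be zero. It is an application of Weber's argument, and we prove it in Appendix A for completeness.

**Proposition 3** *There is a polynomial-time policy of value at least $\mathrm{OPT}(Q)-1/n$.*

The proof of Theorem 1 starts from a quadratic minimization problem on a grid (Section 3.1) and rests on three ideas.

The first is *parity* (Section 3.2). Our arms almost always answer 1. An arm that answers 0 may need a long majority vote, so every arm prefers to be queried early. One Beta parameter controls the strength of this preference. The other controls whether the arm prefers an even or an odd number of remaining queries.

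The second is *cycles* (Section 3.3). We use these two preferences to confine each important arm to at most two time slots. The permitted orders then decompose into disjoint cycles with two states each, one cycle per Boolean variable.

The third is *displacement* (Section 3.4). When a special "trigger" arm answers 0, it typically takes a prescribed number of extra queries, and the least valuable unqueried arms lose their turn. The loss depends on whether a "marker" arm from another cycle has already been queried. This couples two variables.

Section 3.5 assembles the proof.

### 3.1 The Grid Problem

**Definition 1** *An instance of the* grid problem *is a $d\times d$ grid graph with a number $h_v\in\{0,-1\}$ at each vertex, in which some edges are labeled AND or OR. For a labeled edge $e=\{u,v\}$, let $g_e(x)$ be $x_u\wedge x_v$ or $x_u\vee x_v$ accordingly. The task is to minimize, over 0/1 vectors $x$,*
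$$H(x)=\sum_v h_vx_v+\sum_e g_e(x).$$

**Lemma 4** *Computing $\min_x H(x)$ is NP-hard.*

**Proof.** Maximum independent set is NP-hard on planar graphs of maximum degree 3 [Garey and Johnson, 1977]. Such a graph can be drawn in polynomial time in a grid of polynomial size, with its vertices at grid points and its edges along internally disjoint grid paths [Valiant, 1981, Tamassia and Tollis, 1989].

Include a term $-x_v$ for each vertex of the graph. For each edge, whose path has variables $y_0,\dots,y_m$, include
$$\sum_{j=0}^{m-2}y_j(1-y_{j+1})+y_{m-1}y_m .$$
Since $y(1-y')=(y\vee y')-y'$, the total has the required form. Minimizing over the interior of a path leaves $y_0y_m$. Hence $\min H$ is the minimum, over vertex sets $S$, of the number of edges inside $S$ minus $|S|$. This equals minus the independence number. □

Fix a grid instance, with $d$ larger than a suitable constant. Give the point $(\xi,\eta)$, where $0\le\xi,\eta<d$, the number $v=\xi d+\eta(d+1)$. These numbers are distinct and less than $2d^2$, and every grid edge joins some $v$ to $v+d$ or $v+d+1$. Unused numbers in $\{0,\dots,2d^2-1\}$ become isolated variables with $h_v=0$.

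### 3.2 Nearly Deterministic Arms

We use the parameters
$$W=6d+3,\quad N=12d^2+W,\quad K=N^8,\quad Q=n=2N+2K+1,$$
$$\lambda=N^{-3},\quad \Delta=\frac1{10N},\quad L=\lceil 20\log_2N\rceil,\quad p=\frac1{2L2^L},\quad \delta=p^3,\quad \mu=\delta p\Delta .$$
Thus $N^{-21}\le p\le N^{-20}$. One unit of $H$ will correspond to $\mu$ expected wrong guesses. Asymptotic notation refers to $N\to\infty$, with absolute constants. We allow real Beta parameters for now and round them in Section 3.5.

**Definition 2** *We use three kinds of arms. The first two are called* main arms, *and have a* weight $w=1+O(N^{-2})$ *and a* shape $a$.

1. *A* regular arm *has $a\in[0.4,0.7]$, prior $\mathrm{Beta}(a,\,\delta w2^{a-1})$, and* worth $r=w/(2a)$.
2. *A* trigger *has $a=0$, prior $\mathrm{Beta}(\alpha_0,\,\delta w/2)$ with $\alpha_0=\delta L2^L=p^2/2$, and worth $r=\infty$.*
3. *A* filler *of worth $r\in\{0.6,0.8\}$ has prior $\mathrm{Beta}(\delta,\,r\delta^2)$.*

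Let $\pi_i$ be the probability that the first answer of arm $i$ is 0. Let $z_i$ be its posterior error after a single answer 1, and put $Z=\sum_i z_i$.

All these priors have $0<\beta<\alpha\le1$. After a first answer 0 and $R$ further answers, the optimal guess is therefore 1 exactly when a strict majority of those $R$ answers are 1. Let $\psi_R(\theta)$ be the error probability of this rule when the mean is $\theta$, and define
$$U_i(R)=\frac1{B(\alpha_i,\beta_i)}\int_0^1\theta^{\alpha_i-1}(1-\theta)^{\beta_i}\psi_R(\theta)\,d\theta,\qquad E_R(a)=\int_0^1(2\theta)^{a-1}\psi_R(\theta)\,d\theta .$$
Then $U_i(R)/\pi_i$ is the least error probability for arm $i$, given a first answer 0 and at most $R$ further queries. In particular, $U_i$ is nonincreasing.

**Lemma 5**

1. *A regular arm or filler has $\pi_i=O(\delta)$ and prior error $z_i+\delta r_i+O(\delta^2)$. A trigger has $\pi_i=p(1+O(N^{-2}))$ and prior error $\Theta(p)$.*
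2. *A main arm has $z_i\le0.51\delta$ and $U_i(0)=O(\delta)$. For a filler, both quantities are $O(\delta^2)$.*
3. *For a main arm and $R\ge K$, we have $U_i(R)=\delta w_iE_R(a_i)+O(\delta pK^{-1/2})=O(\delta K^{-1/2})$.*

**Proof.** We have $\pi_i=\beta/(\alpha+\beta)$. The ratio $\beta/\alpha$ equals $wp$ for a trigger and is $O(\delta)$ otherwise. Also,
$$\frac1{B(\alpha,\beta)}=\frac{\alpha\beta}{\alpha+\beta}\cdot\frac{\Gamma(1+\alpha+\beta)}{\Gamma(1+\alpha)\Gamma(1+\beta)}=\beta\,(1+O(\beta/\alpha)).\tag{1}$$
The prior error is $\Pr[\theta<1/2]$, which we split according to the first answer. The part with answer 0 is $(\beta/\alpha)2^{-\alpha}(1+O(\beta/\alpha))$. The part with answer 1 is
$$(1-\pi_i)z_i=\frac1{B(\alpha,\beta)}\int_0^{1/2}\theta^\alpha(1-\theta)^{\beta-1}d\theta\le(1+o(1))\beta2^{-\alpha}.$$
Finally, $U_i(0)=\Pr[\text{first answer }0,\ \theta>1/2]=O(\beta)$. This gives items 1 and 2.

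Put $y=2\theta-1$. The Chernoff bound $\psi_R(\theta)\le(4\theta(1-\theta))^{R/2}$ gives $\psi_R(\theta)/\theta\le4e^{-(R/2-1)y^2}$ for $R\ge2$. Since $(1-\theta)^m\le2^{-m}e^{m|y|}$,
$$\int_0^1(1-\theta)^m\,\frac{\psi_R(\theta)}{\theta}\,d\theta=O(2^{-m}R^{-1/2})\qquad\text{for }R\ge\max\{4,m^2\}.\tag{2}$$
In particular, $E_R(a)=O(R^{-1/2})$. As $\psi_R(\theta)/\theta\le4$, deleting the factor $(1-\theta)^\beta$ changes the integral in $U_i$ by $O(\delta)$. For a trigger, deleting $\theta^{\alpha_0}$ changes it by $O(p^2)$. Item 3 now follows from (1). □

Call time $2j-1$ *slot $A_j$* and time $2j$ *slot $B_j$*. Write $R(s)$ for the number of queries remaining after slot $s$. With $k=K+N+1-j$, we have $R(A_j)=2k$ and $R(B_j)=2k-1$. Put
$$b_k=4^{-k}\binom{2k}k,\qquad \gamma_k=\frac{b_k}{4(k+1)},\qquad\gamma=\gamma_K=\Theta(N^{-12}).$$
The next lemma is the parity effect.

**Lemma 6** *For each $a\in[0,1]$ there is a number $E^*(a)$ such that, for $1\le j\le N+1$,*
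$$E_{R(B_j)}(a)=E^*(a)+\gamma\big(j+O(N^{-6})\big),\qquad E_{R(A_j)}(a)=E^*(a)+\gamma\big(j-(1-a)+O(N^{-6})\big).$$

**Proof.** Let $y=2\theta-1$, and let $P_R$ be the probability of a strict majority of ones among $R$ answers. A tie after $2k$ answers has probability $b_k(1-y^2)^k$. By symmetry, half of this probability comes from sequences ending in 0. Therefore
$$P_{2k-1}-P_{2k}=\tfrac12b_k(1-y^2)^k,\qquad P_{2k+1}-P_{2k}=\theta\, b_k(1-y^2)^k .$$
We also have $\psi_R-\psi_{R'}=-\mathrm{sgn}(y)(P_R-P_{R'})$. Writing $s=1-a$ and integrating,
$$E_{2k-1}(a)-E_{2k}(a)=\frac{b_k}4\int_0^1(1-y^2)^k\big[(1-y)^{-s}-(1+y)^{-s}\big]dy,$$
$$E_{2k-1}(a)-E_{2k+1}(a)=\frac{b_k}4\int_0^1y(1-y^2)^k\big[(1-y)^{-s}+(1+y)^{-s}\big]dy.$$
The Taylor coefficients of $(1-y)^{-s}$ lie in $[0,1]$. So the two brackets are $2sy+O(y^3/(1-y^2))$ and $2+O(y^2/(1-y^2))$. Now
$$\int_0^12y(1-y^2)^kdy=\frac1{k+1},\qquad\int_0^1y^3(1-y^2)^{k-1}dy=\frac1{2k(k+1)}.$$
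Hence the two differences are $\gamma_k(s+O(1/k))$ and $\gamma_k(1+O(1/k))$. For $K\le k\le K+N$ we have $\gamma_k=\gamma(1+O(N/K))$. Summing $O(N)$ increments proves the claim, because $N^2/K=N^{-6}$. □

### 3.3 Canonical Orders

We now build the instance. The first $2N$ slots form the *window*.

**Cycles.** For each variable $v$, consider the cyclic sequence of twelve slots
$$A_{6v+1},\dots,A_{6v+6},\ B_{6v+6+W},\dots,B_{6v+1+W}.$$
These cycles are disjoint and lie in the window. For each pair of cyclically consecutive slots, create a main arm whose *allowed slots* are that pair. For each window slot on no cycle, create a main arm with that single allowed slot. This gives $2N$ main arms.

Add $2K+1$ fillers. Of these, $L-1$ have worth $0.6$ and are called *spares*. The others have worth $0.8$.

**Definition 3** *A* canonical order *is a permutation of the $n$ arms in which every main arm occupies an allowed slot.*

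There are exactly two ways to fill a cycle. In the first, which we call $x_v=1$, the arms with two $A$-slots take their later slot and the arms with two $B$-slots take their earlier slot. In the second, $x_v=0$, they do the opposite. Thus every canonical order has a *type* $x$, and every 0/1 vector is the type of some canonical order.

**Triggers and markers.** Let $e$ be a labeled edge joining $v$ to $u\in\{v+d,v+d+1\}$. Since $W=6d+3$, the $A$-slots of cycle $u$ and the $B$-slots of cycle $v$ share exactly three indices $j-1,j,j+1$, where $j\equiv2\pmod3$.

- The arm with allowed slots $\{A_j,A_{j+1}\}$ is the trigger of $e$.
- The *marker* of $e$ is the arm with allowed slots $\{B_j,B_{j+1}\}$ if $e$ is labeled AND, and $\{B_{j-1},B_j\}$ if it is labeled OR.

All main arms other than these triggers are regular. The five slots involved occur in the order $B_{j-1},A_j,B_j,A_{j+1},B_{j+1}$. So, in a canonical order of type $x$,
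$$\text{the marker of }e\text{ precedes the trigger of }e\iff g_e(x)=1.\tag{3}$$

Different edges use disjoint triples of indices. Number the labeled edges $e=1,\dots,M$ in time order, so that $M\le N/3$. Put
$$c_e=0.8-(M+1-e)\Delta\in[0.76,\,0.8]\qquad(1\le e\le M+1).$$

**Weights and shapes.** Let $\mathrm{pos}(A_j)=j$ and $\mathrm{pos}(B_j)=j-W$. Let $q_i$ be the average of $\mathrm{pos}$ over the allowed slots of main arm $i$. We set its weight, and link its shape to a number $\tau_i$, by
$$w_i=1-2\lambda q_i,\qquad w_i(1-a_i)=\tfrac12+\lambda(2q_iW+\tau_i).\tag{4}$$

- A trigger has $a_i=0$, and (4) gives $\tau_i\ge1$.
- The marker of $e$ gets $a_i=w_i/(2c_e)$. Its worth is $c_e$, and (4) gives $\tau_i\le-1$.
- Any other main arm gets $\tau_i=1$ if all its allowed slots are $A$-slots, $\tau_i=-1$ if all are $B$-slots, and $\tau_i=0$ otherwise. Then (4) gives $a_i=\frac12+O(1/N)$, so its worth is $1+O(1/N)$.

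For a permutation $\sigma$ placing arm $i$ in slot $\sigma_i$, define
$$\Phi(\sigma)=\sum_{i\text{ main}}U_i(R(\sigma_i)).$$

**Lemma 7** *After one weight per cycle is changed by $O(N^{-6})$, on an arm that is neither a trigger nor a marker, there is a number $\Phi_0=O(\delta N^{-3})$ such that:*

1. *every canonical order of type $x$ has $\Phi=\Phi_0+\mu\sum_vh_vx_v+O(\mu/N)$;*
2. *every other permutation has $\Phi\ge\Phi_0+\delta\gamma\lambda/2$.*

**Proof.** First suppose that the main arms fill the window, and let
$$F(\sigma)=\sum_{i\text{ main}}w_iE_{R(\sigma_i)}(a_i).$$
By Lemma 5, $\Phi=\delta F+O(\delta pN^{-3})$.

Consider a slot with index $j$, and let $\chi$ be 1 for an $A$-slot and 0 for a $B$-slot. By Lemma 6, placing arm $i$ there contributes $\gamma w_i(j-(1-a_i)\chi)+O(\gamma N^{-6})$ to $F$, plus a term depending only on $i$. By (4),
$$w_i\big(j-(1-a_i)\chi\big)=\Big[j-\frac\chi2-\lambda\,\mathrm{pos}^2\Big]-\lambda\big[q_i^2+2q_iW\big]+\lambda\big[(\mathrm{pos}-q_i)^2-\tau_i\chi\big].\tag{5}$$
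The first bracket depends only on the slot and the second only on the arm, so their sums do not depend on $\sigma$. The third bracket attains its minimum exactly on the allowed slots of $i$, and is larger by at least 1 on every other slot.

On canonical orders, $F$ is an affine function of $x$, since each arm's slot depends on at most one variable. By (5), the coefficient of $x_v$ is $O(\gamma N^{-6})$.

Now add $\zeta_v$ to the weight of the arm with allowed slots $\{A_{6v+1},A_{6v+2}\}$, keeping its shape. This arm is neither a trigger nor a marker. The coefficient of $x_v$ changes linearly in $\zeta_v$, with slope $\gamma(1+o(1))$, and the other coefficients are unaffected. As $p/\gamma=O(N^{-8})$, some $\zeta_v=O(N^{-6})$ makes this coefficient exactly $p\Delta h_v$. Do this for every $v$, and let $\Phi_0$ be the resulting value of $\delta F$ at $x=0$. This proves item 1.

By Lemma 6, the adjustments change the difference of $F$ between any two arrangements of the window by $O(\gamma N^{-4})$. So (5) shows that a non-canonical arrangement has
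$$\Phi\ge\Phi_0+\delta\gamma\big(\lambda-O(N^{-4})\big).$$

Finally, suppose that some filler is in the window. Repeatedly swap such a filler with a main arm outside the window. No swap increases $\Phi$. If the result is not canonical, we are done. Otherwise the last swap moved a main arm from slot $A_{N+1}$ or later into an allowed slot. Either that slot precedes $B_N$, or it is $B_N$ and the arm is regular. In both cases, Lemmas 5 and 6 show that the swap decreased $\Phi$ by at least $\delta\gamma/3$. Item 2 then follows from item 1. □

We use the adjusted weights from now on. In a canonical order, when the trigger of $e$ is queried, the markers of earlier edges have already been queried. The markers of later edges and the fillers have not. By (3), the least worth of an unqueried arm other than a spare is then
$$c=c_e+\Delta\,g_e(x).\tag{6}$$

### 3.4 The Cost of a Canonical Order

The main lemma of this subsection shows that the grid objective appears in the cost.

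**Lemma 8** *There is a number $C=Z+\Phi_0+O(N^2\delta p)$ with the following property. For every canonical order of type $x$, the least cost of a policy with that quiet order is $C+\mu H(x)+O(\mu/N)$.*

Fix a canonical order. Suppose that the first 0 of the run is returned at time $t$ by arm $i$, and let $R=n-t$. Let $V_t$ be the least conditional expected number of wrong guesses over all adaptive continuations.

**Lemma 9**

1. *If $i$ is a filler, then $\pi_iV_t=O(n\delta^2)$.*
2. *If $i$ is regular, then $\pi_iV_t=U_i(R)+O(\delta pN^{-3})$.*
3. *If $i$ is the trigger of $e$, then $\pi_iV_t=U_i(R)+\pi_i(\delta c+C_i)+O(\delta pN^{-3})$. Here $c$ is given by (6), and $C_i=O(N\delta)$ does not depend on the order.*

**Proof.** By Lemma 5, the arms other than $i$ and the unqueried triggers have total posterior error $O(n\delta)$. An unqueried trigger has error $O(p)$, and one query reduces this to $O(\delta)$ in expectation.

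*Item 1.* All triggers have been queried, so stopping at once gives $\pi_iV_t\le U_i(0)+\pi_i\,O(n\delta)$.

*Item 2.* Arm $i$ alone gives $\pi_iV_t\ge U_i(R)$. For the upper bound we use the following *full vote*. Query $i$ until $N$ queries remain. Call the vote *close* if the numbers of ones and zeros among these $R-N$ answers differ by at most $N$. If it is close, spend the last $N$ queries on $i$. Otherwise, query each unqueried trigger once.

In both cases the guess for $i$ agrees with the strict majority of $R$ answers. By (1), for any main arm,
$$\Pr[\text{first answer }0,\text{ close}]\le\sum_\ell2\beta_i\binom{R-N}\ell\int_0^1\theta^{\ell-1}(1-\theta)^{R-N-\ell}d\theta=\sum_\ell\frac{2\beta_i}\ell=O\Big(\frac{\delta N}K\Big),\tag{7}$$
where $\ell$ ranges over the integers with $|2\ell-(R-N)|\le N$. Hence
$$\pi_iV_t\le U_i(R)+O(n\delta^2)+O(\delta N/K)\cdot O(Np),$$
which proves item 2.

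*Item 3.* From here on, probabilities are conditional on the history through time $t$. The posterior density of $\theta_i$ is $(1+o(1))\,\alpha_0\theta^{\alpha_0-1}(1-\theta)^{\beta_i}$. Let $\mathcal E_m$ be the event that the next $m$ answers of arm $i$ are all 0, and put
$$T(m)=\Pr[\mathcal E_m,\ \theta_i>1/2].$$
Integrating the density gives, uniformly in $m\ge1$,
$$D_m:=T(m-1)-T(m)=(1+o(1))\frac{\alpha_02^{-m}}m .$$
Since $\alpha_0=\delta L2^L$,
$$D_m\ge0.9\delta\ \ (m\le L),\qquad D_m\le0.6\delta\ \ (m>L),\qquad T(L)=O(\delta).\tag{8}$$
Define
$$C_i=T(L)+Z-z_i+0.6\,\delta(L-1).$$
We must show that $V_t=U_i(R)/\pi_i+\delta c+C_i+O(\delta N^{-3})$. Let $S$ be the set of unqueried arms, so that $|S|=R$.

*Upper bound.* Query $i$ another $L$ times. If a 1 appears, complete the full vote on $i$. Otherwise guess 0 for $i$. The error probability for $i$ is at most $U_i(R)/\pi_i+T(L)$.

A 1 appears with probability at most $L\alpha_0$. By (7), the other arms contribute at most
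$$L\alpha_0\,O(n\delta)+\pi_i^{-1}\,O(\delta N/K)\,O(Np)=O(\delta N^{-3})$$
on this event.

If no 1 appears, form $S'$ by removing from $S$ the $L-1$ spares and one arm of worth $c$. Exactly $|S'|=R-L$ queries remain. Query each main arm of $S'$ once. If all answer 1, query each filler of $S'$ once. Otherwise, spend all remaining queries, at least $K$ of them, on the first of these main arms that answered 0.

Conditional on $\mathcal E_L$, the error probability of an arm $j\ne i$ is at most:

- $z_j$, if $j\notin S$;
- $z_j+\delta r_j+O(\delta^2)$, if $j\in S\setminus S'$;
- $z_j+U_j(K)+U_j(0)\,O(Np)=z_j+O(\delta N^{-4})$, if $j$ is a main arm in $S'$;
- $z_j+U_j(0)+O(Np\delta)$, if $j$ is a filler in $S'$.

These sum to $Z-z_i+0.6\delta(L-1)+\delta c+O(\delta N^{-3})$, as required.

*Lower bound.* Charge $\delta c$ for each query. Let $\phi_j$ be the minimum of error probability plus expected charge for arm $j$ alone, with at most $R$ queries. A policy for all arms induces a randomized rule for each single arm, because the other arms are independent of it and can be simulated. Therefore
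$$V_t\ge\sum_j\phi_j-\delta cR.\tag{9}$$

A previously queried arm $j\ne i$ has $\phi_j\ge\min\{z_j,\delta c\}=z_j$. For $j\in S$, a rule either accepts the prior error, or makes a query and pays at least $\delta c+(1-\pi_j)\min\{z_j,\delta c\}$. Thus
$$\phi_j\ge z_j+\delta\min\{r_j,c\}-O(\delta p)\qquad(j\in S).$$
The only arms in $S$ of worth less than $c$ are the spares. Consequently,
$$\sum_{j\ne i}\phi_j\ge Z-z_i+0.6\delta(L-1)+\delta c(R-L+1)-O(n\delta p).\tag{10}$$

It remains to bound $\phi_i$. Take an optimal deterministic rule, and let $m\le R$ be the number of queries it makes when all answers are 0. Let $T'(m)$ be the probability that $\mathcal E_m$ occurs and the optimal guess from all $R$ answers is wrong. This is nonincreasing in $m$.

On $\mathcal E_m$ the best guess is 0, so this event contributes at least $T(m)$ to the error. Off $\mathcal E_m$, the rule can do no better than the optimal guess from all $R$ answers. Since $\Pr[\mathcal E_m]\ge1-m\alpha_0$,
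$$\phi_i\ge U_i(R)/\pi_i-T'(m)+T(m)+\delta cm-O(\delta n^2\alpha_0).$$
On $\mathcal E_m$, the optimal guess from all $R$ answers is at least as good as the strict majority of the last $R-m$. So (2) gives
$$T'(m)=O(\alpha_02^{-m}K^{-1/2})\qquad(m\le L).$$

If $m\ge L$, then (8) gives $T(m)+\delta cm\ge T(L)+\delta cL$, and $T'(m)\le T'(L)=O(\delta LN^{-4})$.

If $m<L$, then (8) and $c\le0.8$ give
$$T(m)+\delta cm-T(L)-\delta cL=\sum_{k=m+1}^L(D_k-\delta c)\ge\frac{D_{m+1}}9\ge T'(m).$$
The last step holds because $T'(m)=O(D_{m+1}LK^{-1/2})$.

In both cases,
$$\phi_i\ge U_i(R)/\pi_i+T(L)+\delta cL-O(\delta N^{-3}).$$
Substituting this and (10) into (9) proves item 3. □

**Proof of Lemma 8.** Let $i_t$ be the arm at time $t$, and let $\rho_t=\prod_{s<t}(1-\pi_{i_s})=1-O(Np)$. Conditioning on the time of the first 0, the least cost is exactly
$$Z\prod_i(1-\pi_i)+\sum_{t=1}^n\rho_t\,\pi_{i_t}V_t .$$
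By Lemmas 5 and 9, $\sum_t\pi_{i_t}V_t=O(\delta N^{-3})$. Replacing every $\rho_t$ by 1 therefore changes the cost by $O(\delta pN^{-2})=O(\mu/N)$. The error terms of Lemma 9 also sum to $O(\mu/N)$.

Write $i(e)$ for the trigger of $e$, and put
$$C=Z\prod_i(1-\pi_i)+\Phi_0+\sum_e\pi_{i(e)}\big(\delta c_e+C_{i(e)}\big).\tag{11}$$
By (6), the least cost is
$$C+(\Phi-\Phi_0)+\delta\Delta\sum_e\pi_{i(e)}\,g_e(x)+O(\mu/N).$$
Lemma 7 and the estimate $\pi_{i(e)}=p(1+O(N^{-2}))$ turn this into $C+\mu H(x)+O(\mu/N)$. Since $Z=O(N\delta)$, equation (11) also gives $C=Z+\Phi_0+O(N^2\delta p)$. □

### 3.5 The Reduction

We first rule out all other quiet orders.

**Lemma 10** *A policy whose quiet order is not canonical has cost at least $C+\delta\gamma\lambda/4$.*

**Proof.** An arm whose answers so far are all 1 gives a 0 on a repeated query with probability $O(\delta)$. So, for any quiet order, all answers are 1 with probability $1-O(Np)$.

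Suppose that the quiet order is not a permutation, and consider the run in which all answers are 1. Each omitted arm ends with error at least $z_i+0.59\delta$. Each repeated arm ends with error at least $0\ge z_i-0.51\delta$. As $Q=n$, at least one arm is omitted, and at least as many arms are omitted as are repeated. The cost is therefore at least $(1-O(Np))(Z+0.08\delta)$. This suffices, because $Z=O(N\delta)$ and $C=Z+o(\delta)$.

Now suppose that the quiet order is a non-canonical permutation. Count all errors on the run in which every answer is 1. On any other run, count only the error on the arm that returned the first 0. By Lemma 7, the cost is at least
$$(1-O(Np))(Z+\Phi)\ge Z+\Phi_0+\delta\gamma\lambda/2-O(N^2\delta p).$$
This suffices, because $N^2p\le N^{-18}$ and $\gamma\lambda=\Theta(N^{-15})$. □

**Proof of Theorem 1.** We have $\mu|H(x)|=O(\delta p)=o(\delta\gamma\lambda)$. Lemmas 8 and 10 therefore give
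$$\mathrm{ERR}=C+\mu\big(\min_xH(x)+o(1)\big).\tag{12}$$

*Rounding.* The Beta parameters and the number $C$ are given by explicit formulas. These involve elementary functions, the Gamma function, and one-dimensional integrals of functions with polynomially bounded size and variation. Every divisor is at least $1/\mathrm{poly}(N)$. So all of these numbers can be computed to any inverse-polynomial accuracy in polynomial time.

All Beta parameters lie in $[n^{-16},0.7]$. Replace each by a multiple of $n^{-32}$ at distance at most $n^{-32}$. For $\alpha\le1$, the derivative of the Beta density in $\alpha$ has $L^1$ norm at most
$$\sqrt{\mathrm{Var}(\ln\theta)}\le\Big(\sum_{j\ge0}(\alpha+j)^{-2}\Big)^{1/2}=O(1/\alpha),$$
and the symmetric bound holds for $\beta$. Each prior thus moves by $O(n^{-16})$ in total variation, and the cost of any policy moves by $O(n^{-14})$.

Since $\mu\ge N^{-85}/10$ and $n\ge N^8$, we have $n^{-11}=o(\mu)$. Hence (12) survives the rounding, and an estimate of $\mathrm{ERR}$ within $n^{-11}$ determines the integer $\min H$. By Lemma 4, finding such an estimate is NP-hard.

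*Padding.* Let $n'=n^{\lceil12/\kappa\rceil}$ and $\omega=1/(n'n^{12})$. Add $n'-n$ arms with prior $\mathrm{Beta}(\omega,\omega)$, and raise the budget to $n'$. Let $\mathrm{ERR}'$ be the new optimal cost. A new arm has error $1/2$ if it is never queried, and $O(\omega)$ after one query. Thus $\mathrm{ERR}'\le\mathrm{ERR}+O(n^{-12})$.

Conversely, take any policy for the padded instance. Let $X\ge0$ be the number of queries it makes to original arms beyond the first $n$. Halting it just before these extra queries gives a policy for the original instance. At that moment, the original arms therefore have expected total posterior error at least $\mathrm{ERR}$.

The extra queries touch at most $X$ original arms, so they lower this total by at most $X/2$. They also leave at least $X$ new arms unqueried, which costs at least $X/2$. Hence $\mathrm{ERR}'\ge\mathrm{ERR}$.

An estimate of the optimal accuracy of the padded instance within $(n')^{-1-\kappa}$ gives $\mathrm{ERR}'$ within $n^{-12}$. It therefore gives $\mathrm{ERR}$ within $n^{-11}$. □

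**Proof of Corollary 2.** For items 1 and 2, take the rounded instance before padding, with $\epsilon=n^{-12}$. An estimate of $\mathrm{OPT}(Q)$ within $\epsilon$ determines $\min H$. A deterministic $\epsilon$-optimal policy has cost $\mathrm{ERR}+o(\mu)$. By Lemmas 8 and 10, its quiet order is canonical and its type minimizes $H$. We can read off this type by answering 1 to every query. This proves item 1.

The reductions map a 3SAT formula of size $m$ to an instance with $1/\epsilon=m^{O(1)}$. For small enough $c$, the runtime in item 2 would then be $2^{o(m)}$, contradicting the Exponential Time Hypothesis.

For item 3, simulate the policy polynomially many times, drawing each answer from its posterior predictive distribution. Average the posterior accuracy of the policy's guesses. With high probability this estimates $\mathrm{OPT}(Q)$ within $2n^{-1-\kappa}$, and Theorem 1 applies with $\kappa/2$.

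For item 4, fix $m$ and take $m$ copies of each Beta prior whose parameters are multiples of $m^{-32}$ in $(0,1]$. This gives $n=m^{65}$ arms. Set $Q=m+m(n-m)$.

Every rounded $m$-arm instance from our reduction is a subset of these arms. Consider the history in which that subset is untouched and each other arm has answered 1 exactly $m$ times. Then $m$ queries remain. The posterior of each other arm stochastically dominates $\mathrm{Beta}(m,1)$, so its error is at most $2^{-m}$. The table entry at this history is therefore
$$1-\mathrm{ERR}/n-O(2^{-m}),$$
where $\mathrm{ERR}$ refers to the $m$-arm instance. An approximation of this entry within $n^{-2}$ determines $\min H$. □

## 4 Conclusion and Future Work

We proved that the BTBP with Beta priors is strongly NP-hard, and that efficient additive approximation stops at error $n^{-1\pm o(1)}$. Under the Exponential Time Hypothesis, any scheme for the general problem must take time exponential in a power of $1/\epsilon$. In our instances the optimal policy queries every arm once with high probability, and the difficulty lies in choosing the order.

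Three questions remain. The first is whether an FPTAS exists when all $\alpha_i,\beta_i\ge1$, where our triggers are unavailable. The second is to find the best exponent $c$ in the runtime $2^{\epsilon^{-c}}$. The third is whether inverse-polynomial approximation is PSPACE-hard, which would require a reduction whose encoded choices depend on many random answers.

## Appendix A: Proof of Proposition 3

A state $s$ of an arm records its numbers of ones and zeros, and $s'$ denotes the random next state. The expected decrease in posterior error from one query at $s$ is nonnegative. Let $G(s)\ge0$ be a rational number within $1/(8Q)$ of it. For any policy, the expected sum of $G$ over its queries is within $1/8$ of its expected reduction in total error.

For a charge $c\ge0$, define
$$J(s,c)=\max\{0,\ G(s)-c+\mathbb E\,J(s',c)\},$$
with $J=0$ at states having $Q$ answers. The index $\nu(s)$ is the charge at which the second term vanishes, and is 0 at states having $Q$ answers. Equivalently, it is the least $c\ge0$ with $J(s,c)=0$, so it can be computed by a linear program of size polynomial in $Q$. Posterior errors are at most $1/2$, so $0\le J\le5/8$.

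The *prevailing charge* of an arm is the least index among the states it has visited. Suppose that a query moves an arm from state $s$ with prevailing charge $c$ to state $s'$ with prevailing charge $c'$. Then $J(s',c)=J(s',c')$, since both vanish when $c'\ne c$. As $c\le\nu(s)$,
$$J(s,c)=G(s)-c+\mathbb E\,J(s',c').$$
Initially $J=0$ for every arm. Summing over the queries of any policy gives
$$\mathbb E\Big[\sum G\Big]=\mathbb E\Big[\sum\text{prevailing charges}\Big]-\mathbb E\Big[\sum_iJ_i^{\mathrm{final}}\Big].$$

Consider the policy that always queries an arm of largest prevailing charge, staying with the current arm in case of a tie. Each arm's charges are nonincreasing. So, for every realization of the arms' answer sequences, this policy maximizes the sum of the $Q$ charges.

The policy leaves an arm only just after that arm's charge has dropped, and at that point $J=0$. Hence at most one arm ends with $J>0$. The policy's expected sum of $G$ is thus within $5/8$ of the maximum, and its cost is at most $\mathrm{ERR}+5/8+2/8<\mathrm{ERR}+1$. □
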